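# Bottleneck matching and the transport-order transition for Gaussian laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Wasserstein constants for Gaussian laws with power-law spectra, including heat-kernel tangent laws, are known at each fixed order $s$. We find how fast $s$ can grow before these constants fail, and what replaces them. For every infinite-dimensional Gaussian law on a separable Hilbert space, the bottleneck distance ($s=\infty$) between two independent clouds is asymptotic in probability to an explicit expression in the Fredholm determinant of the covariance. For two clouds of $N$ Brownian paths in $L^2[0,1]$, its square is asymptotic to $\frac32(\pi^2\log N)^{-1/3}$. For eigenvalues asymptotic to $c_0j^{-b}$ with $b>1$, one formula gives the leading term in probability, uniformly in $s$ and for all pairs of sample sizes. In units of $\log N/\log\log N$, the fixed-order constant has the sharp threshold $s=2/b$ for one cloud and for $s$th moments. For two equal clouds the threshold in probability is $2(b+1)/(b(b-1))$.

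**Contents**

1 Introduction

2 Bottleneck matching for Gaussian laws
2.1 The determinant formula · 2.2 Separation and a saddle point · 2.3 The mass of shifted balls · 2.4 The rarest points · 2.5 Expansion of larger sets · 2.6 Points with large tails

3 The transition in the transport order
3.1 The uniform formula and its thresholds · 3.2 The bulk · 3.3 Combining the mass scales · 3.4 Thresholds and moments

## 1 Introduction

Schubr [1] computed the leading empirical Wasserstein constant for heat-kernel tangent laws, and more generally for Gaussian laws whose eigenvalues have a profile of order $j^{-b}$. That constant is the same for every fixed order $s$, for one cloud or two, and for almost sure and moment convergence. For tangent laws it is also independent of the underlying density.

We determine how far this theorem extends when $s$ grows with the sample size $N$. It extends to orders of size $\log N/\log\log N$, with sharp coefficients. At larger orders one and two clouds behave differently, moments separate from typical values, and the density enters through its spectral gap. Section 2 solves the endpoint $s=\infty$ for every infinite-dimensional Gaussian law. Section 3 treats all intermediate orders for power-law spectra.

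## 2 Bottleneck matching for Gaussian laws

In infinite dimension, the longest edge of a best matching between two Gaussian clouds is determined by their most isolated points. We compute the isolation distance from a Fredholm determinant and show that no larger set of points is harder to match. No regularity of the spectrum is required.

### 2.1 The determinant formula

Let $\gamma=\bigotimes_j\mathcal N(0,\lambda_j)$ on $\ell^2$, with norm $|\cdot|$ and $\lambda_1\ge\lambda_2\ge\dots>0$. The law may depend on $N$, subject to

$$\sup_N\sum_j\lambda_j<\infty,\qquad \liminf_{N\to\infty}\lambda_j>0\quad\text{for each fixed }j. \tag{1}$$

In suitable coordinates this covers every fixed Gaussian law with infinite-dimensional support in a separable Hilbert space.

Let $\mu$ be the empirical law of independent points $X_1,\dots,X_N$ from $\gamma$. Let $\nu$ be the empirical law of an independent sample of size $M=M_N\ge N$. We allow $M=\infty$, meaning $\nu=\gamma$. Write $L_s=W_s(\mu,\nu)$. When $M=N$, $L_\infty$ is the least possible length of the longest edge in a perfect matching of the clouds. Put

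$$R=\log N,\qquad k_M=\log(M/N),\qquad \Lambda(\eta)=\sum_j\log(1+\eta\lambda_j).$$

For $k\ge0$ define $R_k=\frac14(\sqrt{R+k}+\sqrt R)^2$ and

$$\rho(k)^2=\sup_{\eta>0}\left\{\frac{2(\Lambda(\eta)+k)}{\eta}-\frac{2R_k}{\lambda_1\eta^2}\right\}. \tag{2}$$

**Theorem 2.1.** *Assume (1) and $N\le M<\infty$. Then $L_\infty/\rho(k_M)\to1$ in probability as $N\to\infty$. The Hausdorff distance between the two clouds has the same asymptotics.*

For power-law spectra we assume, with fixed $b>1$ and $c_0,C_0>0$, that

$$\lambda_j\le C_0j^{-b},\qquad j^b\lambda_j\to c_0\quad\text{whenever }j\to\infty\text{ and }j=o(R). \tag{3}$$

This implies (1). Indeed, if a fixed eigenvalue tended to zero along a subsequence, the second condition would fail for a slowly growing $j$.

**Corollary 2.2.** *Assume (3) and put $A_b=\pi c_0^{1/b}/\sin(\pi/b)$. Then*

$$\rho(0)^2\sim\frac{(b+1)A_b}{b}\left(\frac{(b-1)A_b\lambda_1}{2bR}\right)^{\frac{b-1}{b+1}}.$$

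*For two clouds of $N$ Brownian paths in $L^2[0,1]$, where $b=2$, $A_b=1$ and $\lambda_1=4/\pi^2$, this gives $L_\infty^2\sim\frac32(\pi^2\log N)^{-1/3}$ in probability.*

Bottleneck matching of uniform points in a cube was studied by Leighton and Shor [2] and by Shor and Yukich [3], and we follow their use of Hall's condition. Penrose [4] found the longest nearest-neighbor link of a normal sample in fixed dimension. In infinite dimension, the closest results we know compare a rescaled Gaussian sample with its limiting Cameron–Martin ball [5, 6, 7]. After rescaling, the clustering exponent $2/3$ in Strassen's law corresponds to the exponent $1/6$ of $L_\infty$ for Brownian paths. Those results involve no matching. Small balls with random centers were studied by Dereich [8].

Throughout, "with high probability" means with probability tending to one, and $\delta>0$ is small and fixed. Constants $c,C$ may depend on $\delta$ and on the hypotheses, but not on $N,M,k,s$. We write $B(x,r)$ for a closed ball, $A^r$ for the closed $r$-neighborhood of $A$, and $\Phi$ for the standard normal distribution function.

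We use Gaussian isoperimetry in the form $\gamma(A^r)\ge\Phi(\Phi^{-1}(\gamma(A))+r/\sqrt{\lambda_1})$. We also use Gaussian concentration: an $L$-Lipschitz function of standard normal variables exceeds its mean, or its median, by $u$ with probability at most $e^{-u^2/(2L^2)}$. See [9] for both. Chernoff's bound says that a binomial variable of mean $a$ leaves $[(1-\epsilon)a,(1+\epsilon)a]$ with probability at most $2e^{-\epsilon^2a/3}$ when $\epsilon\le1$. When $M=\infty$, the corresponding bounds for $\nu$ hold trivially. Finally, fix

$$m=\frac{R}{(\log R)^2},\qquad t_0=\frac{e^m}{N},\qquad n=\left\lfloor\frac{R}{(\log R)^4}\right\rfloor,\qquad\zeta=e^{-R^{1/3}}.$$

### 2.2 Separation and a saddle point

The following is a two-measure version of Gromov's separation distance [10]:

$$\operatorname{sep}(u,v)=\sup\{\operatorname{dist}(A,B):\mu(A)\ge u,\ \nu(B)\ge v\}.$$

It is nonincreasing in each variable.

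**Lemma 2.3.** *Fix $\mu$ and $\nu$. Let $U,V$ be uniform on $(0,1)$, with any joint law. If $\operatorname{sep}(U,V)\le Z$ for a random variable $Z$, then $L_s^s\le\mathbb EZ^s$ for $1\le s<\infty$.*

*Proof.* By Kantorovich duality [11, Theorem 5.10], $L_s^s$ is the supremum of $\int f\,d\mu+\int h\,d\nu$ over bounded continuous pairs with $f(x)+h(y)\le|x-y|^s$. Let $f^*,h^*$ be their decreasing rearrangements under $\mu$ and $\nu$. The sets $\{f\ge f^*(u)\}$ and $\{h\ge h^*(v)\}$ have masses at least $u$ and $v$. Hence $f^*(u)+h^*(v)\le\operatorname{sep}(u,v)^s$. Evaluate at $(U,V)$ and take expectations. □

**Lemma 2.4.** *For each $k\ge0$ there is $\eta_k>0$ such that $z_k=2\Lambda'(\eta_k)$ and $w_k=\Lambda(\eta_k)-\eta_k\Lambda'(\eta_k)$ satisfy*

$$\eta_k(k+w_k)=\frac{2R_k}{\lambda_1},\qquad\Lambda(\eta)\le w_k+\frac{\eta z_k}{2}\quad(\eta>0),\qquad\rho(k)^2=z_k+\frac{\lambda_1(k+w_k)^2}{2R_k}. \tag{4}$$

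*The following hold for large $N$, uniformly in $k$.*

*(a) $z_k=O(1)$, $w_k=O(\sqrt R)$ and $(k+w_k)/\log R\to\infty$. If $k\le R^{2/3}$, then $\eta_k\ge cR^{1/3}$ and $\eta_k=o(R)$.*

*(b) $\rho$ is nondecreasing, $\rho(\theta k)\le\theta\rho(k)$ for $\theta\ge1$, $\rho(k+1)\sim\rho(k)$, and $\rho(k)\le C(1+k/\sqrt R)$.*

*(c) If $k\ge R^{2/3}$, then $\rho(k)\sim\sqrt{2\lambda_1}(\sqrt{R+k}-\sqrt R)$.*

*Proof.* We have $\Lambda(\eta)-\eta\Lambda'(\eta)=\sum_j\psi(\eta\lambda_j)$, where $\psi(x)=\log(1+x)-x/(1+x)$ increases from zero to infinity. So the first equation in (4) has a unique solution. The second statement is the tangent-line bound for the concave function $\Lambda$. Inserting it in (2) and maximizing gives

$$\rho(k')^2\le z_k+\frac{\lambda_1(k'+w_k)^2}{2R_{k'}}\qquad(k'\ge0). \tag{5}$$

For $k'=k$, the choice $\eta=\eta_k$ gives equality.

Clearly $z_k\le2\sum_j\lambda_j$. Also

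$$w_k\le C\eta_k\le\frac{C(R+k)}{k+w_k}\le C\left(\frac R{w_k}+1\right),$$

so $w_k=O(\sqrt R)$. For $k\le R^{2/3}$ this yields $\eta_k\ge cR^{1/3}$. By (1), for each fixed $J$ we then have $w_k\ge\frac J3\log R-C_J$. Hence $w_k/\log R\to\infty$ and $\eta_k=o(R)$ in this range, proving (a).

When $w_k\le R$, differentiation shows that the right side of (5) increases with $k'$. This gives monotonicity. The next two claims in (b) follow from (5) with $k'=\theta k$ and $k'=k+1$. The last claim in (b), and (c), follow from (4) and (a). □

*Proof of Corollary 2.2.* We have $\eta_0\to\infty$ and $\eta_0=o(R)$. Riemann sums with mesh $\eta_0^{-1/b}$, dominated by (3), give

$$\Lambda(\eta_0)\sim A_b\eta_0^{1/b},\qquad\eta_0\Lambda'(\eta_0)\sim(A_b/b)\eta_0^{1/b}.$$

Substitute these in $\eta_0w_0=2R/\lambda_1$ and $\rho(0)^2=z_0+w_0/\eta_0$. The Brownian statement then follows from Theorem 2.1. □

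### 2.3 The mass of shifted balls

Gaussian integration gives

$$H_\eta(x):=-\log\int e^{-\eta|x-y|^2/2}\,\gamma(dy)=\frac{\Lambda(\eta)}2+\frac12\sum_j\frac{\eta x_j^2}{1+\eta\lambda_j}. \tag{6}$$

This function increases with $\eta$. For $X\sim\gamma$ and $0\le\theta<1/(\eta\lambda_1)$, a second integration gives

$$\mathbb Ee^{(1+\theta)H_\eta(X)}=e^{(1+\theta/2)\Lambda(\eta)}\prod_j(1-\theta\eta\lambda_j)^{-1/2}. \tag{7}$$

In particular $e^{H_\eta-\Lambda(\eta)}\gamma$ is the centered Gaussian law $\gamma^\eta$ with variances $\lambda_j(1+\eta\lambda_j)$. The next lemma is a Cramér tilting estimate, uniform in the center.

**Lemma 2.5.** *For all $x$ and all $\epsilon,\eta>0$,*

$$\gamma(B(x,\epsilon))\le e^{\eta\epsilon^2/2-H_\eta(x)}.$$

*Conversely, for all $x$ and $\epsilon>0$ there is an integer $i\ge1$ with*

$$\gamma(B(x,(1+\delta)\epsilon))^{-1}\le C_\delta\,e^{H_{2i/\epsilon^2}(x)-i}.$$

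*Proof.* The first bound is Markov's inequality. For the second, give $Y$ the density $e^{H_\eta(x)-\eta|x-y|^2/2}$ relative to $\gamma$. The coordinates of $Y-x$ are independent normals, with means $-x_j/(1+\eta\lambda_j)$ and variances $\lambda_j/(1+\eta\lambda_j)\le1/\eta$. Thus $a(\eta)=\mathbb E|Y-x|^2$ decreases continuously to zero, and $\operatorname{Var}|Y-x|^2\le4a(\eta)/\eta$.

Take the least $\eta\ge16/(\delta\epsilon)^2$ with $a(\eta)\le(1+\delta)\epsilon^2$. By Chebyshev's inequality, $|Y-x|^2$ lies within $\delta\epsilon^2$ of $a(\eta)$ with probability at least $1/2$. On that event $|Y-x|\le(1+\delta)\epsilon$.

If $a(\eta)=(1+\delta)\epsilon^2$, then also $|Y-x|\ge\epsilon$ on that event. Undoing the tilt shows that the ball has mass at least $\frac12e^{\eta\epsilon^2/2-H_\eta(x)}$. Otherwise $\eta\epsilon^2/2=8/\delta^2$, and the same bound holds with an extra factor $e^{-8/\delta^2}$. Take $i=\lceil\eta\epsilon^2/2\rceil$. □

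### 2.4 The rarest points

Put $k(t)=\lceil\log(1/(Nt))\rceil$, so that $e^{-R-k(t)}\le t<e^{1-R-k(t)}$. Write $k_\pm=\max(\pm k,0)$.

**Proposition 2.6.** *Assume (1). With high probability, for all $0<t\le t_0$,*

$$\operatorname{sep}(t,1-t)\le(1+\delta)\rho(0),\qquad\operatorname{sep}(1-t,t)\le(1+\delta)\rho\big(k(t)_+\wedge k_M\big).$$

*Proof.* It suffices to obtain the factor $1+O(\delta)$. For an integer $k\ge-m$, put $\epsilon^2=(1+3\delta)\rho(k_+)^2$ and $r_k=(1+\delta)\epsilon$. We first prove that, uniformly for $k\le R^2$,

$$\gamma\{x:\gamma(B(x,r_k))<R^5e^{-R+k_-}\}\le R^{-5}e^{-R-k}. \tag{8}$$

Let $z,w$ be the parameters of Lemma 2.4 at $k_+$, and put $q=R-k_--5\log R-\log C_\delta$. By Lemma 2.5, a point of the set in (8) has $H_\eta(x)>q+i$ for some integer $i\ge1$, where $\eta=2i/\epsilon^2$.

Take $\theta=((1+\delta)\eta\lambda_1)^{-1}$. The product in (7) is then bounded, by (1). So the condition indexed by $i$ has probability at most

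$$C\exp\{-(1+\theta)(q+i-\Lambda(\eta))\}.$$

By (4),

$$i-\Lambda(\eta)\ge\frac{\delta i}{4}-w+y,\qquad y:=(1+2\delta)\frac{\eta\lambda_1(k_++w)^2}{4R_{k_+}}.$$

Since $q-w\sim R$ is positive, Cauchy–Schwarz gives

$$(1+\theta)(q-w+y)\ge\left(\sqrt{q-w}+\sqrt{\theta y}\right)^2,\qquad\sqrt{\theta y}=\sqrt{\frac{1+2\delta}{1+\delta}}\;\frac{k_++w}{2\sqrt{R_{k_+}}}.$$

On the other hand, by Lemma 2.4(a),

$$\sqrt{R+k+6\log R}-\sqrt{q-w}=\frac{k_++w+O(\log R)}{(2+o(1))\sqrt{R_{k_+}}}\le\sqrt{\theta y}$$

for large $N$. The probability indexed by $i$ is therefore at most $CR^{-6}e^{-R-k-\delta i/4}$. Summing over $i$ proves (8).

Call $x$ *$k$-good* if $\mu(B(x,r_k))>e^{1-R-k}$. By Chernoff's bound, a fixed point outside the set in (8) fails to be $k$-good with probability at most $e^{-cR^5}$. Since $\mu$ and $\nu$ are independent, the expected $\nu$-mass of points that are not $k$-good is at most $2R^{-5}e^{-R-k}$. By Markov's inequality, with high probability this mass is below $e^{-R-k}$ for all $-m\le k\le R^2$.

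The same conclusion holds for all $k>R^2$. With high probability $\max_i|X_i|\le C\sqrt R$. By Lemma 2.4(c), every $x$ with $|x|\le(1+\delta/2)\sqrt{2\lambda_1k}$ is then $k$-good. The remaining points have $\gamma$-mass at most $e^{-(1+\delta/2)k}$. Markov's inequality gives failure probabilities $e^{R-\delta k/2}$, whose sum over $k>R^2$ tends to zero.

Now let $\nu(B)\ge t$ and $k=k(t)\wedge\lceil k_M\rceil$. Then $\nu(B)\ge\max(t,1/M)\ge e^{-R-k}$, so $B$ contains a $k$-good point. Its ball has $\mu$-mass greater than $t$, and therefore meets every set of $\mu$-mass at least $1-t$. With Lemma 2.4(b), this proves the second bound.

For the first bound, exchange $\mu$ and $\nu$. Chernoff's bound still applies because $M\ge N$. Only $k\le0$ is needed, since the atoms of $\mu$ have mass $1/N$. □

**Proposition 2.7.** *Assume (1). With high probability, for every integer $0\le k\le k_M$,*

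$$\nu\Big\{y:\min_i|y-X_i|\ge(1-\delta)\rho(k)\Big\}\ge e^{-R-k}.$$

*Proof.* First let $k\le R^{2/3}$. Write $\eta,z,w,\rho,\Lambda$ for $\eta_k,z_k,w_k,\rho(k),\Lambda(\eta_k)$, and put

$$\epsilon^2=(1-\delta)\rho^2,\qquad\tau=R+\eta\epsilon^2/2+\log R,\qquad E=\{H_\eta\ge\tau\}.$$

By Lemma 2.5, for each $y\in E$ the ball $B(y,\epsilon)$ contains some $X_i$ with probability at most $1/R$.

We next bound $\gamma(E)$ from below. Lemma 2.4 gives $\Lambda=o(R)$ and $\tau\sim R$. By (6),

$$H_\eta(X)=\frac\Lambda2+\frac{\eta\lambda_1}{1+\eta\lambda_1}\,\frac{\xi^2}2+V,$$

where $\xi$ is standard normal and $V\ge0$ is the independent contribution of the coordinates $j\ge2$. We have $\mathbb Ee^V=e^{\Lambda/2}(1+\eta\lambda_1)^{-1/2}$. Under the law tilted by $e^V$, the mean of $V$ is $\frac\eta2\sum_{j\ge2}\lambda_j=o(R)$. Hence $\mathbb E[e^V;V\le R/2]\ge\frac12\mathbb Ee^V$.

Condition on $V\le R/2$ and use $\mathbb P(\xi^2/2\ge x)\ge c(1+x)^{-1/2}e^{-x}$ for $x\ge0$. This gives

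$$\log\gamma(E)\ge\Lambda-\tau-\frac{\tau}{\eta\lambda_1}-C\log R.$$

By (4),

$$\Lambda=w+\frac{\eta z}2,\qquad\frac{\eta\rho^2}2=\frac{\eta z}2+\frac{k+w}2,\qquad\frac R{\eta\lambda_1}\le\frac{k+w}2.$$

Substituting and using $\eta\to\infty$, we obtain

$$\log\gamma(E)\ge-R-k+\Big(\delta\eta-\frac1{\lambda_1}\Big)\frac{\rho^2}2-C\log R\ge-R-k+\frac{\delta(k+w)}4-C\log R.$$

Thus $\gamma(E)\ge4Re^{-R-k}$ by Lemma 2.4(a), and in particular $M\gamma(E)\ge4R$.

By Chebyshev's inequality, $\nu(E)\ge\gamma(E)/2$ except with probability $1/R$. By Markov's inequality, the points of $E$ within $\epsilon$ of some $X_i$ have $\nu$-mass at most $\gamma(E)/4$, except with probability $4/R$. A union bound over $k\le R^{2/3}$ completes this range.

For larger $k$, note that with high probability every $X_i$ has first coordinate at most $\sqrt{2\lambda_1R}$. The half-space

$$E=\Big\{y:y_1\ge\sqrt{2\lambda_1\big(R+(1-\delta/2)k\big)}\Big\}$$

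has mass at least $e^{-R-k+\delta k/4}$. Chebyshev's inequality gives $\nu(E)\ge\gamma(E)/2$ except with probability $4e^{-\delta k/4}$, and these probabilities have a vanishing sum. By concavity, the distance from $E$ to the $X_i$ is at least $(1-\delta/2)\sqrt{2\lambda_1}(\sqrt{R+k}-\sqrt R)$. Apply Lemma 2.4(c). □

### 2.5 Expansion of larger sets

Write $x=(x',x'')$ for the first $n$ coordinates and the remaining ones, and put $T=\sum_{j>n}\lambda_j$.

**Proposition 2.8.** *Assume (1). Let $\sigma=\sigma_N$ satisfy $R^{-C}\le\sigma\le C$ and $\sigma^2\ge\lambda_{n+1}\sqrt R$. Put*

$$\mathcal G=\{x:|x''|\le\sqrt T+\sigma\},\qquad r=\sqrt{2T}+5\sigma.$$

*With high probability, for all $t\in[t_0,1/2]$ and all Borel $A\subset\mathcal G$,*

$$\nu(A)\ge(1-\zeta)t\quad\Longrightarrow\quad\mu(A^r)>(1+\zeta)t.$$

*The same holds with $\mu$ and $\nu$ exchanged.*

*Proof.* Partition $\{x'\in\mathbb R^n:|x'|\le R\}$ into $J\le(CR/\sigma)^n=e^{o(m)}$ sets of diameter at most $\sigma/2$. Call the cylinder $Q$ over such a set *heavy* if $\gamma(Q)\ge e^{m/2}/N$.

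The complement of the heavy cylinders has $\gamma$-mass at most $Je^{m/2}/N+e^{-cR^2}\le e^{2m/3}/N$. With high probability its masses under $\gamma$, $\mu$ and $\nu$ are all at most $\zeta t_0/2$. By Chernoff's bound we may also assume that $\mu(Q),\nu(Q)\le(1+\zeta)\gamma(Q)$ for every heavy $Q$.

For $x\in\mathcal G$ put $Q_x=\{y\in Q:|y''-x''|\le\sqrt{2T}+2\sigma\}$. If $Y\sim\gamma$, then

$$\mathbb E|Y''-x''|\le(|x''|^2+T)^{1/2}\le\sqrt{2T}+\sigma.$$

Concentration and the independence of $Y'$ and $Y''$ give $\gamma(Q_x)\ge(1-\zeta/2)\gamma(Q)$. Call $x$ *reliable* if $\mu(Q_x)\ge(1-\zeta)\gamma(Q)$ for every heavy $Q$. A fixed $x\in\mathcal G$ is unreliable with probability at most $2J\exp(-c\zeta^2e^{m/2})\le N^{-3}$. So with high probability the unreliable points of $\mathcal G$ have $\nu$-mass at most $N^{-2}$.

Given $A$, keep only its reliable points that lie in heavy cylinders. The resulting set $A_0$ has $\nu(A_0)\ge(1-2\zeta)t$. The union $U$ of the heavy cylinders meeting $A_0$ therefore has $\gamma(U)\ge(1-3\zeta)t$. The derivative of $\log\Phi$ is bounded below on $(-\infty,C]$, so isoperimetry gives

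$$\gamma(U^\sigma)\ge(1+c\sigma)(1-3\zeta)t.$$

The heavy cylinders meeting $U^\sigma$ have total $\gamma$-mass at least $\gamma(U^\sigma)-\zeta t$. For each such $Q$ there is $x\in A_0$ with $|x'-y'|\le3\sigma$ for all $y\in Q$. Hence $Q_x\subset A^r$. Summing over these disjoint cylinders,

$$\mu(A^r)\ge(1-\zeta)\big[(1+c\sigma)(1-3\zeta)-\zeta\big]t>(1+\zeta)t,$$

because $\zeta=o(\sigma)$. The argument used only that both sample sizes are at least $N$, so it is symmetric. □

### 2.6 Points with large tails

We now prove Theorem 2.1. Write $\rho=\rho(0)$ and take $\sigma=\delta\rho$. Lemma 2.4 gives $R^{-1/2}\le\rho\le C$.

Since $\sum_j\psi(\eta_0\lambda_j)=w_0=o(n)$, we have $\eta_0\lambda_j\to0$ uniformly for $j>n/2$. Thus

$$\rho^2\ge z_0=2\sum_j\frac{\lambda_j}{1+\eta_0\lambda_j}\ge(2-o(1))\sum_{j>n/2}\lambda_j.$$

It follows that

$$2T\le(1+o(1))\rho^2,\qquad\lambda_{n+1}\le2\rho^2/n. \tag{9}$$

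So Proposition 2.8 applies, with $r\le(1+6\delta)\rho$.

It remains to handle points outside $\mathcal G$. Put $\epsilon=(1+\delta)\rho$ and $r'=(1+\delta)\epsilon$. We claim that

$$\int_{\mathcal G^c}\frac{\gamma(dx)}{\gamma(B(x,r'))}\le e^{-cn}. \tag{10}$$

By Lemma 2.5 and the remark after (7), the integral is at most

$$C\sum_{i\ge1}e^{\Lambda(\eta)-i}\,\gamma^\eta(\mathcal G^c),\qquad\eta=2i/\epsilon^2.$$

By (4), $\Lambda(\eta)-i\le w_0-ci$. The terms with $i\ge\delta n/4$ therefore sum to at most $Ce^{w_0-cn}$.

For $i<\delta n/4$, (9) gives $\eta\lambda_{n+1}\le\delta$. Under $\gamma^\eta$, the mean of $|x''|$ is then at most $\sqrt{(1+\delta)T}\le\sqrt T+\sigma/2$. Concentration and (9) give $\gamma^\eta(\mathcal G^c)\le e^{-cn}$. Since $w_0=o(n)$, the claim follows.

Let $1\le\ell\le R$ be an integer. By (10), the points of $\mathcal G^c$ with $\gamma(B(x,r'))<R^5e^{-\ell}$ have $\gamma$-mass at most $R^5e^{-\ell-cn}$. Each other point of $\mathcal G^c$ has $\mu(B(x,r'))>e^{1-\ell}$, except with probability $e^{-cR^5}$. By Markov's inequality, with high probability,

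$$\nu\{x\in\mathcal G^c:\mu(B(x,r'))\le e^{1-\ell}\}\le\zeta e^{-\ell}\qquad\text{for all such }\ell.$$

Let $t\in[t_0,1/2]$, choose $\ell$ with $e^{-\ell}\le t<e^{1-\ell}$, and let $\nu(B)\ge t$. Either $B$ contains a point whose $r'$-ball has $\mu$-mass greater than $t$, or $\nu(B\cap\mathcal G)\ge(1-\zeta)t$. In the second case Proposition 2.8 gives $\mu(B^r)>t$. In both cases $B$ lies within $(1+6\delta)\rho$ of every set of $\mu$-mass at least $1-t$. The same argument applies with the clouds exchanged.

Together with Proposition 2.6, this shows that with high probability

$$\operatorname{sep}(u,1-u)\le(1+6\delta)\rho(k_M)\qquad\text{for all }u\in(0,1).$$

Apply Lemma 2.3 with $V=1-U$ and let $s\to\infty$. This bounds $L_\infty$ from above. Proposition 2.7 with $k=\lfloor k_M\rfloor$, together with Lemma 2.4(b), gives the matching lower bound for the Hausdorff distance, which is at most $L_\infty$. This proves Theorem 2.1. □

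## 3 The transition in the transport order

For power-law spectra, the cost at any order is the larger of two terms. One is the fixed-order cost of the bulk. The other is the cost of the isolated points of Section 2, discounted by their mass. Comparing them gives the exact range of orders for the constant in [1].

### 3.1 The uniform formula and its thresholds

In addition to (3), assume that

$$R^b\lambda_{\lceil uR\rceil}\to g(u)\qquad(u>0), \tag{11}$$

with $g$ positive and continuous. A fixed law with $\lambda_j\sim c_0j^{-b}$ satisfies both conditions, with $g(u)=c_0u^{-b}$.

We recall the constant of [1]. Let $\omega(a)\in[0,1)$ solve $\omega/(1-\omega^2)=2a$, and set $I(a)=-\frac12\log(1-\omega(a)^2)$. Define

$$\mathcal I(\tau)=\int_0^\infty I(\tau g(u))\,du,\qquad\mathcal D(\tau)=\int_0^\infty2g(u)\big(1-\omega(\tau g(u))\big)\,du.$$

The bounds $I(a)\le\frac12\log(1+2a)$ and $a(1-\omega(a))\le\min(a,1/4)$ show that both are finite and continuous. Moreover $\mathcal I$ increases strictly from zero to infinity. Let $\mathcal I(\tau_g)=1$, and put

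$$D(g)=\mathcal D(\tau_g),\qquad r_0=\sqrt{D(g)}\,R^{(1-b)/2}.$$

For fixed $s$, [1, Section 3.2] shows that $L_s/r_0\to1$ almost surely and that $(\mathbb EL_s^s)^{1/s}/r_0\to1$. For general $s$ define

$$\Theta_s=\max\Big\{r_0,\ \sup_{0\le k\le k_M}e^{-(R+k)/s}\rho(k)\Big\},$$

where $k$ ranges over finite values.

**Theorem 3.1.** *Assume (3) and (11). For any $N\le M\le\infty$,*

$$\sup_{1\le s<\infty}\left|\frac{L_s}{\Theta_s}-1\right|\longrightarrow0\quad\text{in probability}.$$

*In particular, for $M=N$ we have $L_s\sim\max\{r_0,N^{-1/s}\rho(0)\}$ in probability, uniformly over $1\le s\le\infty$.*

**Corollary 3.2.** *Assume (3) and (11). Let $1\le s=s_N<\infty$ satisfy $s\log R/R\to\alpha\in[0,\infty]$.*

1. *For $M=\infty$, the ratio $L_s/r_0$ tends in probability to $1$ if $\alpha<2/b$, and to infinity if $\alpha>2/b$. If $\alpha>2/b$ and $s=o(R)$, then*
$$L_s\sim N^{-1/s}\,\frac se\sqrt{\frac{\lambda_1}{2R}}\quad\text{in probability}.$$

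2. *For $M=N$, the ratio $L_s/r_0$ tends in probability to $1$ if $\alpha<\frac{2(b+1)}{b(b-1)}$, and to infinity if $\alpha>\frac{2(b+1)}{b(b-1)}$.*

3. *Let $N\le M\le\infty$. If $\alpha<2/b$, then $(\mathbb EL_s^s)^{1/s}/r_0\to1$, and $L_s/r_0\to1$ almost surely under any dependence between different $N$. If $\alpha>2/b$, then $(\mathbb EL_s^s)^{1/s}/r_0\to\infty$.*

For Brownian motion the two thresholds are $1$ and $3$. Between them, equal clouds obey the fixed-order law in probability while their normalized $s$th moments diverge.

These results apply to the tangent laws $\gamma_h$ on $\mathbb T^d$, $d\ge2$, of [1, Section 3.1] when $hR^{2/d}\to t<\infty$. Section 3.3 of [1] proves the bound $C_0j^{-b}$ and (11) with $g=g_t$. That spectral statement, used with $j$ in place of $R$ and with $t=0$, gives the second condition in (3).

The results also apply to the unregularized tangent law of a smooth positive density $f$ on the circle. There $b=2$ and $c_0=\pi^{-2}$, and $\lambda_1$ is the Poincaré constant $P_f$ of $f$. For equal clouds,

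$$L_\infty^2\sim\frac32\left(\frac{P_f}{4\log N}\right)^{1/3}\quad\text{in probability}.$$

The bottleneck constant thus depends on the density, although the fixed-order constant does not.

Logarithmic rates for empirical laws in function spaces were obtained by Boissard and Le Gouic [12] and Lei [13], and more recently for Wiener measure and Itô processes by Coste [14] and by He and Yuan [15]. These works, like [1], fix the order. The likelihood argument in Section 3.2 below is that of [1, Proposition 2.3]. We include it because we need an exponentially small defect at a prescribed radius.

### 3.2 The bulk

**Proposition 3.3.** *Assume (3) and (11). There is $c\in(0,1)$ such that, with high probability, $L_1\ge(1-\delta)r_0$ and*

$$\operatorname{sep}(u,v)\le(1+\delta)r_0\qquad\text{whenever }u+v\ge1+e^{-cR}.$$

*Proof.* For $\tau>0$ put $a_j=\tau R^b\lambda_j$ and $\beta_j=a_j(1-\omega(a_j))$. Let $\pi$ be the Gaussian coupling of $\gamma$ with itself whose coordinate pairs are independent with correlations $\omega(a_j)$. Its density relative to $\gamma\otimes\gamma$ is

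$$p(x,y)=e^{\phi(x)+\phi(y)-\tau R^b|x-y|^2},\qquad\phi(x)=\sum_j\Big(\tfrac12I(a_j)+\beta_j\frac{x_j^2}{\lambda_j}\Big).$$

The series converge because $\sum_ja_j<\infty$, and $p$ integrates to one in either variable. Under $\pi$, dominated convergence gives

$$\frac{\mathbb E\log p}R\to\mathcal I(\tau),\qquad R^{b-1}\mathbb E|X-Y|^2\to\mathcal D(\tau).$$

Up to constants, each of $\phi(X)$, $\phi(Y)$ and $\tau R^b|X-Y|^2$ is a weighted sum of independent squared normals. The weights are at most $1/2$ and have sum $O(R)$. By Bernstein's inequality, each deviates from its mean by a fixed multiple of $R$ with probability at most $e^{-cR}$.

For the lower bound take $\tau=\tau_g$. Call $x$ typical if $\phi(x)\ge\mathbb E\phi-\delta\tau D(g)R/4$. Since $2\mathbb E\phi=(1+\tau D(g)+o(1))R$, two typical points within distance $(1-\delta)r_0$ have $p\ge e^{(1+c)R}$. A fixed typical $y$ is therefore that close to some typical $X_i$ with probability at most $e^{-cR}$. The expected atypical masses of $\mu$ and $\nu$ are also exponentially small. With high probability, every coupling thus moves mass $1-o(1)$ by at least $(1-\delta)r_0$. As $\delta$ is arbitrary, the bound for $L_1$ follows.

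For the upper bound choose $\tau<\tau_g$ with $\mathcal D(\tau)<(1+\delta)^2D(g)$. For a small $c_1>0$, the function

$$p_0=p\,\mathbf 1\{p\le e^{(1-c_1)R},\ |x-y|\le(1+\delta)r_0\}$$

has integral at least $1-e^{-c_1R}$. Put

$$f_1(x)=\int p_0(x,y)\,\nu(dy),\qquad f_2(y)=\int p_0(x,y)\,\mu(dx).$$

At a fixed argument, each has mean at most one and variance at most $e^{(1-c_1)R}/N=e^{-c_1R}$. Consequently

$$\Delta=\|f_1-1\|_{L^1(\mu)}+\|f_2-1\|_{L^1(\nu)}$$

has mean at most $4e^{-c_1R/2}$, and $\Delta<e^{-c_1R/4}$ with high probability.

If $\operatorname{dist}(A,B)>(1+\delta)r_0$, then $p_0$ vanishes on $A\times B$. Hence $\int_Bf_2\,d\nu\le\int_{A^c}f_1\,d\mu$, which gives $\mu(A)+\nu(B)\le1+\Delta$. Take $c=c_1/4$. □

### 3.3 Combining the mass scales

We prove Theorem 3.1. Proposition 3.3 gives $L_s\ge L_1\ge(1-\delta)r_0$. Proposition 2.7 gives $L_s\ge(1-\delta)e^{-(R+k)/s}\rho(k)$ for every integer $0\le k\le k_M$, and Lemma 2.4(b) allows any real $k$ to be rounded down. This proves the lower bound simultaneously for all $s$.

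For the upper bound, first apply Proposition 2.8 with $\sigma=2(C_0Rn^{-b})^{1/2}$. Concentration gives $\gamma(\mathcal G^c)\le N^{-2}$. So with high probability $\mu(\mathcal G^c)$ and $\nu(\mathcal G^c)$ are at most $1/N\le\zeta t_0$. It follows that, for $t_0\le t\le1/2$,

$$\operatorname{sep}(t,1-(1+\zeta)t),\ \operatorname{sep}(1-(1+\zeta)t,t)\le r_1:=Cr_0(\log R)^{2b}. \tag{12}$$

Let $c$ be as in Proposition 3.3 and put $P=\lceil e^{cR/3}\rceil$. Divide $[1/P,1-1/P)$ into intervals of length $P^{-2}$. Let $\Gamma$ shift each interval cyclically to the left by $e^{-cR}$, and let $\Gamma$ be the identity elsewhere in $(0,1)$. This map preserves Lebesgue measure. We apply Lemma 2.3 with $V=1-\Gamma(U)$, distinguishing four cases.

- If $U$ is shifted without wrapping, then $U+V=1+e^{-cR}$, and Proposition 3.3 applies.
- If $U$ wraps, then $U,V\ge1/P$ and $U+V\ge1-P^{-2}$. Since $1/P\le\zeta$, (12) applies with $t=\min(U,V,1/2)$. This case has probability at most $P^2e^{-cR}\le4e^{-cR/3}$.
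- If $U$ is not shifted and $\min(U,1-U)\ge t_0$, then (12) applies. This case has probability at most $2e^{-cR/3}$.
- If $\min(U,1-U)<t_0$, then Proposition 2.6 applies.

With high probability, therefore, for all finite $s$,

$$L_s^s\le(1+\delta)^s\Big[r_0^s+\frac{2e^m}N\rho(0)^s+\sum_{k\ge1}e^{1-R-k}\rho(k\wedge k_M)^s\Big]+6e^{-cR/3}r_1^s. \tag{13}$$

By Lemma 2.4(b), $\rho(k\wedge k_M)\le(1-\delta)^{-1}\rho\big((1-\delta)(k\wedge k_M)\big)$. The $k$th summand is thus at most $e^{1-\delta k}(1-\delta)^{-s}\Theta_s^s$. The bracket in (13) is at most

$$(1+2e^m+e/\delta)(1-\delta)^{-s}\Theta_s^s.$$

For the last term of (13), use $\Theta_s\ge r_0^{1-c/3}(e^{-R/s}\rho(0))^{c/3}$. By Corollary 2.2,

$$\frac{e^{-cR/(3s)}r_1}{\Theta_s}\le\frac{r_1}{r_0}\Big(\frac{r_0}{\rho(0)}\Big)^{c/3}\longrightarrow0,$$

since $\rho(0)/r_0$ grows like a positive power of $R$.

Put $s_0=R/(b\log R)$. As $m=o(s_0)$, taking $s$th roots in (13) gives

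$$L_s\le(1+o(1))\frac{1+\delta}{1-\delta}\,\Theta_s\qquad\text{uniformly for }s\ge s_0.$$

By Lemma 2.4(b), the second term in $\Theta_{s_0}$ is at most $CR^{-b}(1+s_0/\sqrt R)=o(r_0)$. Hence $\Theta_s=r_0$ for all $s\le s_0$, and $L_s\le L_{s_0}$ covers these orders. When $M<\infty$, the estimates pass to $s=\infty$. This proves Theorem 3.1. □

### 3.4 Thresholds and moments

Let $M=\infty$, $s\ge s_0$ and $s=o(R)$. For $k\le R^{2/3}$ we have $\rho(k)\le CR^{1/6}=o(s/\sqrt R)$. For larger $k$, Lemma 2.4(c) gives $\rho(k)\le(1+o(1))k\sqrt{\lambda_1/(2R)}$, with asymptotic equality at $k=s$. Therefore

$$\sup_ke^{-(R+k)/s}\rho(k)\sim N^{-1/s}\,\frac se\sqrt{\frac{\lambda_1}{2R}}.$$

For $0<\alpha<\infty$ this is $R^{1/2-1/\alpha+o(1)}$. It is negligible compared with $r_0$ if $\alpha<2/b$, and dominates $r_0$ if $\alpha>2/b$.

For $M=N$, Corollary 2.2 gives

$$\frac{N^{-1/s}\rho(0)}{r_0}=R^{\frac{b(b-1)}{2(b+1)}-\frac1\alpha+o(1)}.$$

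Monotonicity in $s$ covers the remaining orders. This proves parts 1 and 2 of Corollary 3.2.

For part 3, suppose first that $\alpha<2/b$. Since $\Theta_s$ is nondecreasing in $M$, Theorem 3.1 shows that a median of $L_s$ is asymptotic to $r_0$ for every choice of $M$. Put $s'=\max(s,2)$. By the triangle inequality for $W_s$, $L_s$ is a Lipschitz function of the standard normal coordinates of all sample points. Its Lipschitz constant is at most

$$2\sqrt{\lambda_1}\,N^{-1/s'}\le CR^{-b/2-c}.$$

Gaussian concentration bounds the probability of a deviation $\delta r_0$ from the median by $2\exp(-cR^{1+2c})$, which is summable in $N$. It also bounds the $L^s$ norm of the deviation by $C\sqrt{s'}R^{-b/2-c}=o(r_0)$. These give the almost sure and moment limits.

Finally, averaging optimal couplings over the second cloud gives

$$\mathbb E[W_s(\mu,\nu)^s\mid\mu]\ge W_s(\mu,\gamma)^s.$$

For $\alpha>2/b$, part 1 then forces $(\mathbb EL_s^s)^{1/s}/r_0\to\infty$. This completes the proof of Corollary 3.2. □

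## Statements and disclosures

This paper was prepared by an AI system. No numerical computation enters the proofs. The spectral estimates of [1] are used only to check that its tangent laws satisfy our hypotheses.

## References

[1] S. Schubr, *Empirical transport transitions for heat-kernel tangent laws*, Luminary Oddities, November 2026.

[2] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica 9 (1989), 161–187.

[3] P. W. Shor and J. E. Yukich, *Minimax grid matching and empirical measures*, Ann. Probab. 19 (1991), 1338–1348.

[4] M. D. Penrose, *Extremes for the minimal spanning tree on normally distributed points*, Adv. Appl. Probab. 30 (1998), 628–639.

[5] K. Grill, *Exact rate of convergence in Strassen's law of iterated logarithm*, J. Theoret. Probab. 5 (1992), 197–204.

[6] M. Talagrand, *On the rate of clustering in Strassen's LIL for Brownian motion*, in Probability in Banach Spaces 8, Birkhäuser, 1992.

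[7] J. Kuelbs, W. V. Li and M. Talagrand, *Lim inf results for Gaussian samples and Chung's functional LIL*, Ann. Probab. 22 (1994), 1879–1903.

[8] S. Dereich, *Small ball probabilities around random centers of Gaussian measures and applications to quantization*, J. Theoret. Probab. 16 (2003), 427–449.

[9] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[10] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[11] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[12] E. Boissard and T. Le Gouic, *On the mean speed of convergence of empirical and occupation measures in Wasserstein distance*, Ann. Inst. H. Poincaré Probab. Statist. 50 (2014), 539–563.

[13] J. Lei, *Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces*, Bernoulli 26 (2020), 767–798.

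[14] S. Coste, *The Wasserstein cost of the Girsanov Theorem*, arXiv:2611.16043, 2026.

[15] X. He and F. Yuan, *Sharp functional quantization and empirical Wasserstein rates for Itô processes*, arXiv:2608.07879, 2026.
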